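# A Short Proof of the Relaxed Efficiency Certificate for Deep-PrAE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep-PrAE, a method of Arief et al. (2021), bounds the failure probability of a black-box system by learning a superset of the failure region and running mixture importance sampling on it. Its main theorem says that a budget polynomial in $\log(1/\mu)$ protects against under-estimating the failure probability $\mu$. We prove this theorem from two elementary inequalities: a uniform bound on one simulation output, and the bound of a probability from below by a volume times a minimum density. No partition of the rare-event set is used and no integral is evaluated. The proof gives an explicit sample size, drops a growth assumption, and yields the sharp polynomial degree for the relative error.

## 1 Introduction

When simulation is used to certify a safety-critical system, the costly mistake is to report a failure probability that is too small. Importance sampling (IS) can make this mistake silently if its proposal overlooks part of the failure region. Deep Probabilistic Accelerated Evaluation (Deep-PrAE) was designed to rule this out. Its guarantee, the *relaxed efficiency certificate*, is Theorem 3 of Arief et al. (2021). It rests on their efficiency theorem for Gaussian mixture IS (their Theorem 1, stated in full as Theorem 5).

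The existing proofs estimate the first two moments of the IS output separately. Arief et al. (2021) partition the set into local regions to bound the second moment. For the first moment, they change variables to straighten a cone, expand the Gaussian exponent, inscribe a box, and evaluate a product of exponential integrals, whose rates need a sign check and a growth assumption. For piecewise linear sets, Bai et al. (2022) sandwich each polyhedron between two other sets and generalize multivariate Gaussian tail asymptotics. The journal version of Deep-PrAE (Arief, Bai et al., 2021) allows light-tailed inputs, but its mixture theorem requires the sampled set itself to be monotone, which is stronger than the original cone condition.

Our proof of the mixture theorem has two ingredients.

**One bound, used twice:** Every output lies in an explicit interval $[0,b]$. If its mean is $\nu$, its relative error is therefore at most $b/\nu$. The inequality $\nu\le b$ also bounds the distance to the rare-event set in terms of $\log(1/\nu)$, which replaces the growth assumption.

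**Shrinking instead of integrating:** We contract the cone toward its apex until the Gaussian density is constant on it up to a factor $e$. Its volume then bounds $\nu$ from below.

These tools are classical. The pointwise bound on the likelihood ratio is the basis of the dominating point method (Sadowsky and Bucklew, 1990; see also Bai et al., 2021, Section 2.4). Controlling a mixture estimator by its maximum times its mean appears in Owen et al. (2019), for a sampler going back to Karp and Luby (1983). Localizing near the mode is the usual lower bound in Laplace's method. The outer approximation and the final use of Chebyshev's inequality are from Arief et al. (2021). Our contribution is to show that these steps alone give the whole theorem. All proofs are in Appendix A, and Appendix A.1 is the complete proof of the main result.

## 2 Statistical Efficiency of Mixture Importance Sampling

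The target is $\mu=P(X\in\mathcal S_\gamma)>0$, where $X\sim N(\lambda,\Sigma)$ in $\mathbb R^d$, $\Sigma$ is positive definite, and $\mu\to0$ as $\gamma\to\infty$. We write $\tilde O(\cdot)$ for a quantity bounded by a polynomial in its argument.

**Standard Coordinates.** The map $x\mapsto\Sigma^{-1/2}(x-\lambda)$ preserves probabilities, likelihood ratios and convexity. We describe all sampling in these coordinates, so that the input distribution is $N(0,I)$.

**Dominating Points.** Let $T$ be a Borel set and $\nu=P(X\in T)$. A finite set $A$ *dominates* $T$ if
$$T\subset\bigcup_{a\in A}H_a,\qquad H_a=\{x:a\cdot x\ge|a|^2\}.$$
Arief et al. also require $A$ to be minimal, which we do not need. Let $a^*$ be a point of least norm in $A$, and put $r=|a^*|$.

Mixture IS draws $X$ from $\sum_{a\in A}\alpha_aN(a,I)$ and returns the indicator of $T$ times the likelihood ratio:
$$Z=\frac{\mathbf 1\{X\in T\}}{\sum_{a\in A}\alpha_a\,e^{a\cdot X-|a|^2/2}}.\tag{1}$$
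Under this sampling distribution $EZ=\nu$. The *relative error* is $RE=\operatorname{Var}(Z)/\nu^2$.

**Theorem 1 (Finite-sample bound for mixture IS).** *Suppose $A$ dominates $T$ and every weight satisfies $\alpha_a\ge1/m$. Suppose $T$ contains a convex set $K\ni a^*$ of volume $v>0$ and diameter at most $D$, where $D\ge1$. Then, with $C=e(\sqrt{2\pi}\,D)^d/v$,*
$$RE\le Cm(1+r)^d\qquad\text{and}\qquad r^2\le2\log(m/\nu).$$

**The Cone Condition.** In standard coordinates, the geometric hypothesis of Arief et al. is that, for some invertible matrix $B$ and some $\rho>0$,
$$\{x:B(x-a^*)\ge0,\ |x-a^*|\le\rho\}\subset T.\tag{2}$$
The set on the left is convex, contains $a^*$, and has nonempty interior. Its volume and diameter do not depend on $a^*$. Taking it as $K$, we obtain Theorem 1 with $C$ depending only on $d$, $B$ and $\rho$.

Arief et al. also assume that $a^*$ grows polynomially in $\gamma$. The first inequality of Theorem 1 then gives the conclusion of their Theorem 5, that $RE$ grows polynomially in $\gamma$. The second inequality lets us obtain the certificate without this assumption.

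## 3 The Deep-PrAE Certificate

**Definition 1.** An estimator $\hat\mu$ has the *upper-bound relaxed efficiency certificate* if, for given $0<\epsilon,\delta<1$, a total of $\tilde O(\log(1/\mu))$ samples suffices for $P(\hat\mu<(1-\epsilon)\mu)\le\delta$.

**Definition 2.** A set $\mathcal S\subset\mathbb R^d_+$ is *orthogonally monotone* if $x\in\mathcal S$ and $x\le x'$ coordinate-wise imply $x'\in\mathcal S$.

> **Algorithm 1 (Deep-PrAE; Arief et al., 2021).**
>
> *Stage 1, in the original coordinates.* Train a classifier $\hat g$ on $n_1$ labeled samples, and call a sample *safe* if it lies outside $\mathcal S_\gamma$. Set $T=\{\hat g\ge\hat\kappa\}$, where $\hat\kappa$ is the largest threshold for which each point of $\mathbb R^d_+\setminus T$ lies coordinate-wise below some safe sample.
>
> *Stage 2, in standard coordinates.* Begin with $A=\emptyset$. While $T\setminus\bigcup_{a\in A}H_a$ is nonempty, add a least-norm point of it to $A$. Put $m=|A|$, and return the average $\hat\mu$ of $n_2$ independent copies of (1) with $\alpha_a=1/m$.

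We use the two conventions under which the original theorem is proved. First, $B$ and $\rho$ in (2) are constants. Second, the search ends with $m=\tilde O(\log(1/\mu))$, uniformly over Stage 1 outcomes. This includes any $m$ polynomial in $\gamma$ in the original regime, where $\mu$ decays exponentially in $\gamma$. Arief et al. use the second convention tacitly, in the first display of the proof of their Theorem 5. Section 4 shows that a restriction on $m$ is necessary. The bound (3) below holds without either convention.

**Theorem 2 (Relaxed efficiency certificate).** *Suppose $\mathcal S_\gamma$ is orthogonally monotone and the learned set $T$ satisfies (2). Conditionally on any Stage 1 sample, of any size, Algorithm 1 satisfies $P(\hat\mu<(1-\epsilon)\mu)\le\delta$ whenever*
$$n_2\ \ge\ \frac{Cm}{\delta\epsilon^2}\Big(1+\sqrt{2\log(m/\mu)}\Big)^d,\tag{3}$$
*where $C=C(d,B,\rho)$ is the constant of Theorem 1. Hence Algorithm 1 has the upper-bound relaxed efficiency certificate with $n_1$ constant.*

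This is Theorem 3 of Arief et al. (2021), without the growth assumption on $a^*$. The remaining two results are complements and are not used in its proof.

**Number of Components.** The search in Stage 2 is the cutting-plane method of Huang et al. (2018). If the least norm is not attained at some step, we take a least-norm point of the closure of the remaining set.

**Proposition 1 (Length of the search).** *If $T$ is a union of $N$ convex sets, the search ends with $m\le N$.*

A ReLU network with $k$ units is affine on each of at most $2^k$ polyhedra, one per activation pattern. So $m\le2^k$, and the second convention holds automatically for any fixed architecture.

**Piecewise Linear Sets.** Theorem 5 of Arief et al. ends by asserting that it covers superlevel sets of piecewise linear functions. This case was proved by Bai et al. (2022). It also follows from Theorem 1, with a different choice of $K$.

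**Corollary 1 (Piecewise linear sets).** *Let $Q_1,\dots,Q_N$ be closed polyhedra with nonempty interiors, and let $f_1,\dots,f_N$ be affine. Suppose $T=\bigcup_i\{x\in Q_i:f_i(x)\ge\gamma\}$ is nonempty for every $\gamma$. Then the Stage 2 sampler has $RE=O(\gamma^{2d})=O\big((\log(1/\nu))^d\big)$ as $\gamma\to\infty$.*

## 4 Examples

Both examples use standard Gaussian input, and $\bar\Phi$ denotes the standard normal tail.

**Orthant Example.** Let $T=[\gamma,\infty)^d$ and $A=\{(\gamma,\dots,\gamma)\}$, so that $r=\gamma\sqrt d$. Independence of the coordinates and $\bar\Phi(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ give
$$1+RE=\left(\frac{e^{\gamma^2}\bar\Phi(2\gamma)}{\bar\Phi(\gamma)^2}\right)^d\sim\big(\gamma\sqrt{\pi/2}\big)^d.$$
The exponent $d$ in Theorem 1 is therefore sharp. The separate moment bounds of the original proof give $O(\gamma^{2d})$ here. That the degree can grow with the dimension was observed by Bai et al. (2023).

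**Many-Component Example.** Let $\mathcal S_\gamma=\{x\in\mathbb R^2_+:x_1\ge\gamma\}$, so that $\log(1/\mu)\sim\gamma^2/2$. Form $T$ by adding $m-1$ distinct points of the arc $\{x\in\mathbb R^2_+:|x|=2\gamma,\ x_1\le\gamma/2\}$. The search returns $a^*=(\gamma,0)$ and every added point, and (2) holds with $B=I$ and $\rho=1$.

A draw lands in $T$ with probability at most $1/m+\bar\Phi(\gamma/2)$. If $m=\lceil e^\gamma\rceil$ and $n_2$ is polynomial in $\gamma$, then $P(\hat\mu=0)\to1$. So an outer approximation satisfying (2) does not give a certificate unless $m$ is restricted.

## 5 Discussion and Future Work

Gaussianity plays a small role in the argument. In the light-tailed setting of Arief, Bai et al. (2021), the input density $p$ is tilted to
$$p_a(x)=p(x)\,e^{J(a)+s_a\cdot(x-a)},$$
where $J$ is the rate function. The half-spaces become $\{s_a\cdot(x-a)\ge0\}$, and $a^*$ minimizes $J$ on $T\supset A$. Their assumptions supply a cube $a^*+[0,\rho]^d\subset T$ on which $p_{a^*}\ge c$. The half-space cover gives $Z\le me^{-J(a^*)}$. On the smaller cube $a^*+[0,t]^d$ with $t=\min(\rho,1/\|s_{a^*}\|_1)$, we have $p\ge ce^{-J(a^*)-1}$. Hence $RE\le em/(ct^d)$, which is polynomial in $\gamma$ under their assumptions.

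The certificate concerns only under-estimation. How much larger $T$ is than $\mathcal S_\gamma$ is a separate question, treated in Theorem 4 of Arief et al. (2021), and we do not revisit it. It would also be useful to have a training procedure that enforces (2) with known constants, since these determine the factor $C$ in the budget (3).

## Appendix A Proofs

### A.1 Proofs for the Relaxed Efficiency Certificate

**Proof of Theorem 1.** If $X\in T$, some $a\in A$ has $a\cdot X\ge|a|^2$. Its term in the denominator of (1) is at least $e^{|a|^2/2}/m\ge e^{r^2/2}/m$. Thus
$$0\le Z\le b:=me^{-r^2/2}.$$
Taking expectations gives $\nu\le b$, which is the claimed bound on $r^2$. Also $EZ^2\le b\nu$, so $RE\le b/\nu$.

Now shrink $K$ toward $a^*$ by the factor $t=1/(D(1+r))\le1$. By convexity, the set $a^*+t(K-a^*)$ lies in $K\subset T$. It has volume $t^dv$, and each of its points satisfies
$$|x|^2\le\Big(r+\frac1{1+r}\Big)^2\le r^2+2.$$
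Multiplying its volume by the resulting lower bound on the Gaussian density,
$$\nu\ \ge\ t^dv\,(2\pi)^{-d/2}e^{-r^2/2-1}=\frac{b}{Cm(1+r)^d}.$$
Hence $RE\le b/\nu\le Cm(1+r)^d$. ∎

**Proof of Theorem 2.** Condition on Stage 1. By monotonicity, no point of $\mathcal S_\gamma$ lies below a safe sample. The choice of $\hat\kappa$ therefore gives $\mathcal S_\gamma\subset T$, so $\mu\le\nu$. The stopping rule says that $A$ dominates $T$. By Chebyshev's inequality and Theorem 1, with $K$ the set in (2),
$$P\big(\hat\mu<(1-\epsilon)\mu\big)\le P\big(\hat\mu<(1-\epsilon)\nu\big)\le\frac{RE}{n_2\epsilon^2}\le\frac{Cm\big(1+\sqrt{2\log(m/\mu)}\big)^d}{n_2\epsilon^2}.$$
This is at most $\delta$ under (3). Under the two conventions, the right side of (3) is $\tilde O(\log(1/\mu))$. Averaging over Stage 1 preserves the probability bound, and adding a constant $n_1$ preserves the order of the budget. ∎

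### A.2 Proofs for the Complements

**Proof of Proposition 1.** At any step, the uncovered region $U=\bigcap_{a\in A}H_a^c$ is convex. The new point $x^*$ has least norm in the closure of $T\cap U$. So, for one of the $N$ convex pieces $Q$, the set $Q\cap U$ is nonempty and $x^*$ is the least-norm point of its closure. That closure is convex, so the first-order condition gives $x^*\cdot(y-x^*)\ge0$ for all $y\in Q\cap U$. Thus $H_{x^*}$ covers all that remained of $Q$. Each step exhausts a new piece, so there are at most $N$ steps. ∎

**Proof of Corollary 1.** Discard the indices $i$ for which $f_i$ is bounded above on $Q_i$, since their pieces are empty for large $\gamma$. An unbounded linear program has an improving recession direction. So each remaining $i$ has a vector $u_i$ with $Q_i+su_i\subset Q_i$ and $f_i(x+su_i)=f_i(x)+s$ for all $s\ge0$.

Fix a ball $W_i\subset Q_i$. For large $\gamma$, the ball $W_i+2\gamma u_i$ lies in the $i$-th piece of $T$, and its points have norm $O(\gamma)$. Since $T$ is closed, $a^*$ is a least-norm point of $T$, and so $r=O(\gamma)$.

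Choose a piece $i$ containing $a^*$, and let $K$ be the convex hull of $a^*$ and $W_i+2\gamma u_i$. Then $K\subset T$, its volume is bounded below, and its diameter is $O(\gamma)$. Theorem 1 applies with $C=O(\gamma^d)$ and, by Proposition 1, with $m\le N$. It gives $RE=O(\gamma^{2d})$.

Finally, $\gamma\le f_i(a^*)=O(1+r)$ and $r^2\le2\log(N/\nu)$, so $\gamma^2=O(\log(1/\nu))$. ∎
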